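\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newcommand{\Rk}{\mathcal R}
\newcommand{\wD}{\widetilde\Delta}

\title{Minimax Cox Regression with Fewer Validated Failure Indicators than Covariates\\[0.5em]
\large Risk-Set Balancing, a Validation Plateau, and the Limits of Adaptive Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cohort of $n$ records has accurate follow-up times, a binary treatment, and $d$ covariates, but only $m$ of its error-prone failure indicators can be validated. We determine how well the treatment log hazard ratio can be estimated, over all estimators and all sequentially adaptive validation designs, without sparsity and without models for treatment or censoring. For $m\le d^{1-\varepsilon}$ and $n\ge d$, the minimax squared error is $1/m+d/n$, up to a factor $d^{o(1)}$. Once $m$ exceeds $d$ by a power of $\log d$, it is of order $1/m$. Hence root-$m$ inference is possible with far fewer reviews than covariates when $md\ll n$. For cohorts of size between $d$ and $d^2$, however, the risk has a plateau followed by a polynomial drop. Reviews beyond about $n/d$ do not improve its exponent, however they are chosen, until their number is within logarithmic factors of $d$. This remains true when the recorded indicator is correct with probability $0.99$ at every covariate value. The lower bound treats an adaptive design as a communication protocol and controls it by hypercontractivity at imaginary correlation.
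\end{abstract}

\section{Introduction}

In studies based on health records, covariates are cheap and adjudicated endpoints are expensive. A comparison of two treatments may adjust for thousands of diagnosis and prescription variables while the budget covers a few hundred chart reviews. The investigator must decide how many charts to review and which ones.

Hait (2026) isolates a useful version of this problem, in which follow-up times and covariates are accurate and only the failure indicator needs review. The risk sets are then known for the whole cohort, and the Cox score is linear in the missing indicators. That paper uses these facts to analyze an augmented estimator, OVAC, and to direct reviews toward ambiguous and influential records. Its theory keeps the number of covariates fixed.

We ask what the same structure delivers when there are too few reviews to fit the Cox model at all. Write $\Rk(n,m,d)$ for the smallest worst-case mean squared error for the treatment coefficient that any design and estimator can achieve. For $n\ge\max(d,m)$ and fixed $\varepsilon>0$, we prove
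\begin{equation}\label{eq:main}
\Rk(n,m,d)=d^{o(1)}\Big(\frac1m+\frac dn\Big)\ \text{ if } m\le d^{1-\varepsilon},
\qquad
\Rk(n,m,d)\asymp\frac1m\ \text{ if } m\ge d(\log d)^{43}.
\end{equation}
For example, let $n=d^{3/2}$. About $\sqrt d$ random reviews give squared error $d^{-1/2}$. Reaching $d^{-0.51}$ takes about $d$ reviews, up to logarithms, under every design.

\subsection{Prior work on validation design and many covariates}

Cox regression with missing or unadjudicated failure indicators was studied by Cook and Kosorok (2004), Gijbels et al.\ (2007), and Liu and Wang (2010), whose augmented event indicator is the one used by OVAC and below. Optimal and multi-wave designs are developed by Tao et al.\ (2020), Chen and Lumley (2020), Zrnic and Cand\`es (2024), and Kluger and Bates (2026). These results concern a parameter of fixed dimension, where design changes the constant in the asymptotic variance.

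Semi-supervised causal inference uses unlabeled records to learn a propensity score (Herren and Hahn, 2020), including in high dimension (Chakrabortty and Dai, 2022; Zhang et al., 2023). Those guarantees require a consistently estimated propensity or outcome regression. In our model with $m\ll d$, neither is available uniformly.

With complete data and no sparsity, Lin et al.\ (2024) show that the jackknife gives root-$n$ inference for $n\gg d^{3/2}$. Higher-order bias correction reaches larger dimensions in normal models (Koltchinskii and Zhilova, 2021). Bonhomme et al.\ (2026) organize such corrections for moment equations by rooted trees.

\subsection{Contribution and borrowed ideas}

We make three contributions. The first and principal one is a lower bound over all adaptive designs (Theorem 3). A design may inspect every phase-I record, select records jointly, and react to each answer. The reviewed records are then far from an independent sample, and the usual product-measure calculations do not apply. We know of no earlier result that identifies the plateau, or that goes beyond the $1/m$ bound for such designs.

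The second is an estimator with risk $O(1/m+d/n)$ and valid Wald intervals when $md=o(n)$ (Theorem 1 and Corollary 1). Within each risk set it combines the treatment residuals of Robins et al.\ (1992), the overlap weights of Li et al.\ (2018), and minimax balancing as in Hirshberg and Wager (2021). The third is the matching rate for large budgets (Theorem 2). Its tree expansion is of the kind used by Bonhomme et al.\ (2026), and we include it to show where the plateau ends.

The lower bound also has antecedents. Perturbing the propensity and outcome together follows Robins et al.\ (2009). Matching moments along a hidden direction follows Diakonikolas et al.\ (2017). Blais et al.\ (2012) bound adaptive queries through communication complexity. Our Lemma 1 is related to the gap-Hamming theorem (Chakrabarti and Regev, 2012) and to bounds on the first two Fourier levels of protocols (Girish et al., 2023). Chang et al.\ (2026) apply the inequality of Beckner (1975) to the same bilinear form to bound its second level. We need all levels, for protocols whose first message is long but carries little information.

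Section 2 gives the model and Section 3 the estimator. Section 4 states the upper bounds and Section 5 the lower bound. Sections 6 and 7 discuss scope. All proofs are in Appendix A.

\section{Statistical framework}

\subsection{Full-data model}

A subject has treatment $Z\in\{0,1\}$, covariates $W\in\mathbb R^d$, event time $T$, and censoring time $T^c$. Time is scaled so that follow-up ends at $1$, and thus $T^c\le1$. Put
\[
X=(Z,W),\quad U=\min(T,T^c),\quad \Delta=I(T\le T^c),\quad Y(t)=I(U\ge t),\quad N(t)=\Delta I(U\le t).
\]
The phase-I record is $V=(U,X,\wD,A)$, where $\wD$ is the error-prone indicator and $A$ holds any other auxiliary variables. Fix $K\ge10$ and $\kappa\in(0,1]$. Let $\mathcal P_d$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item (A1) Given $X$, the times $T$ and $T^c$ are independent, and $T$ has cumulative hazard $\Lambda_0(t)\exp(\beta Z+\gamma^\top W)$. The function $\Lambda_0$ is continuous, $1/K\le\Lambda_0(1)\le K$, $|\beta|\le K$, and $|\gamma^\top W|\le K$ almost surely.
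\item (A2) $\Pr(Z=z,\,U=1\mid W)\ge1/K$ for $z=0,1$.
\item (A3) $\operatorname{Var}(v^\top W)\ge1/K$ and $E\exp\{(v^\top W)^2/K^2\}\le2$ for every unit vector $v$.
\item (A4) $\Pr(\wD\ne\Delta\mid U,X)\le\kappa$.
\end{itemize}
Condition (A4) is vacuous at $\kappa=1$. It is included so that the lower bound covers accurate surrogates. The symbols $c,C$ denote positive constants that depend only on $K$ and $\kappa$.

\subsection{Adaptive internal validation}

The cohort consists of $n$ independent copies of $(V,\Delta)$. A \emph{procedure} first sees $V_1,\dots,V_n$. It then repeatedly chooses a record $i$ and learns $\Delta_i$, until it stops and reports $\widehat\beta$. Each decision may depend on everything seen so far and on independent random numbers. No positivity or computational restriction is imposed. The procedure has \emph{budget} $m$, an integer between $1$ and $n$, if its expected number of reviews is at most $m$ under every law in $\mathcal P_d$. Bernoulli, stratified, matched, and multi-wave designs are all included.

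\subsection{Target and minimax risk}

The target is the scalar $\beta$, and
\[
\Rk(n,m,d)=\inf_{\text{budget }m}\ \sup_{P\in\mathcal P_d}E_P(\widehat\beta-\beta)^2 .
\]

\section{Risk-set-balanced estimation}

\subsection{Balancing every candidate relative risk}

When $m\ll d$ we cannot learn $\gamma$. We can still weight each observed risk set so that the two arms have nearly equal total relative risk for every value of $\gamma$. For $v\in\mathbb R^d$, let $f_v(w)=\exp[\max\{-K,\min(K,v^\top w)\}]$. Define
\begin{equation}\label{eq:imb}
B(t,\alpha)=\sup_{v\in\mathbb R^d}\Big|\frac1n\sum_{i=1}^nY_i(t)(Z_i-\alpha_i)f_v(W_i)\Big|,
\qquad \alpha\in[1/K,\,1-1/K]^n .
\end{equation}
This function is continuous and convex in $\alpha$. Let $\widehat\alpha(t)$ be its minimizer of least norm, and put $w_i(t)=|Z_i-\widehat\alpha_i(t)|$. These weights use no failure indicator.

\subsection{Algorithm 1: balanced pseudo-event ratio}

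\begin{itemize}
\item From phase-I data, choose predictions $\widehat p_i\in[0,1]$ of $\Delta_i$ and probabilities $\pi_i\ge m/(Kn)$ with $\sum_i\pi_i\le m$. One choice is $\widehat p_i=\wD_i$ and $\pi_i=m/n$.
\item Draw independent review indicators $R_i\sim\text{Bernoulli}(\pi_i)$, and form $D_i=\widehat p_i+R_i(\Delta_i-\widehat p_i)/\pi_i$.
\item Compute
\[
S_z=\frac1n\sum_{i:Z_i=z}w_i(U_i)D_i,\qquad \widehat\beta=\log(S_1/S_0).
\]
Truncate $\widehat\beta$ to $[-2K,2K]$, and set it to zero unless both sums are positive.
\end{itemize}
OVAC inserts the same type of pseudo-event into $d+1$ score equations. Algorithm 1 uses the reviews only to estimate two totals.

\section{Attainable rates}

\textbf{Theorem 1 (Risk at any budget).} Under (A1)--(A2), for all $d\ge1$ and $m\le n$, Algorithm 1 satisfies
\[
E(\widehat\beta-\beta)^2\le C\Big(\frac1m+\frac dn\Big).
\]

The dimension is divided by the cohort size and not by the number of reviews. When the second term is negligible, the usual intervals apply.

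\medskip\noindent
\textbf{Corollary 1 (Wald inference).} Consider laws satisfying (A1)--(A2) with $m\to\infty$ and $md/n\to0$. Suppose that $\pi_i\le Km/n$, and that $n^{-1}\sum_i(\Delta_i-\widehat p_i)^2$ exceeds a fixed positive number with probability tending to one. Then $(\widehat\beta-\beta)/\widehat v^{1/2}\Rightarrow N(0,1)$, where
\[
\widehat v=\frac1{n^2}\sum_{i=1}^n\frac{R_i(1-\pi_i)}{\pi_i^2}\,\frac{w_i(U_i)^2(\Delta_i-\widehat p_i)^2}{S_{Z_i}^2}.
\]

With somewhat more reviews than covariates, the term $d/n$ can be removed.

\medskip\noindent
\textbf{Theorem 2 (Risk at large budgets).} If $m\ge2$ and $d\le m/(\log m)^{42}$, an estimator based on $m$ randomly chosen records has $E(\widehat\beta-\beta)^2\le C/m$ under (A1)--(A3). For large $d$, this covers every $m\ge d(\log d)^{43}$.

\section{Limits of validation design}

\subsection{The plateau}

\textbf{Theorem 3 (Lower bound for all adaptive designs).} There are $c>0$ and $d_0$, depending only on $\kappa$, such that the following hold for $d\ge d_0$ and $n\ge\max(d,m)$.
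\begin{itemize}
\item[(i)] $\Rk(n,m,d)\ge c/m$.
\item[(ii)] If $\log d\le G\le d$ and $m\le d/(G\log^3d)$, then
\begin{equation}\label{eq:lower}
\Rk(n,m,d)\ge c\,\frac dn\cdot\frac{d^{-115\log\log d/\log G}}{G}.
\end{equation}
\end{itemize}

Taking $G=\exp\sqrt{\log d\,\log\log d}$ makes the last factor $d^{-o(1)}$, and together with Theorems 1 and 2 this proves \eqref{eq:main}. Taking $G$ to be a large power of $\log d$ shows how far the plateau extends. For every $\varepsilon>0$ there is an $a$ such that, for large $d$,
\begin{equation}\label{eq:polylog}
\Rk(n,m,d)\ge d^{1-\varepsilon}/n\qquad\text{whenever }m\le d/(\log d)^a .
\end{equation}

\noindent
\textbf{Corollary 2 (Number of reviews required).} Fix $\nu>1$ and $0<s<\nu$, and let $n=\lceil d^\nu\rceil$. Let $m^*$ be the smallest budget with $\Rk\le d^{-s}$. As $d\to\infty$:
\begin{itemize}
\item[(i)] if $s<\nu-1$, then $m^*\asymp d^s$;
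\item[(ii)] if $s>\nu-1$, then $m^*$ is within a fixed power of $\log d$ of $\max(d,d^s)$.
\end{itemize}
Random validation attains both orders.

\medskip
For $1<\nu<2$, the required budget therefore jumps from about $n/d$ to about $d$ as the target error passes $d/n$. Table~\ref{tab:phases} shows the three regimes.

\begin{table}[htbp]
\centering
\caption{Minimax squared error, up to $d^{o(1)}$, for $n=d^\nu$ with $1<\nu<2$ and $m=d^\mu$.}
\label{tab:phases}
\begin{tabular}{lll}
\toprule
Budget & Risk & Attained by\\
\midrule
$0<\mu\le\nu-1$ & $1/m$ & Algorithm 1\\
$\nu-1\le\mu<1$ & $d/n$ & Algorithm 1 with only $n/d$ reviews\\
$1<\mu\le\nu$ & $1/m$ & the estimator of Theorem 2\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What a design can learn about one record}

The proof takes $W\in\{\pm1\}^d$ and makes $\gamma$ proportional to a hidden vector $u\in\{\pm1\}^d$. It compares two explanations of the data. In one, treatment has no effect but depends weakly on the risk score $\gamma^\top W$. In the other, treatment is randomized and has a small effect. We pass from one to the other a record at a time.

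Fix that record and call its covariate vector $x$. The rest of the study can be simulated by two parties, one knowing $x$ and the other knowing $u$. The second party announces the other treatments and answers reviews, while the first chooses the reviews. Lemma 1 limits what such an exchange can reveal about $u^\top x$.

Below, $x,u,s$ are independent and uniform on $\{\pm1\}^d$, norms refer to that law, and $x\circ u$ is the coordinatewise product. For $\rho\in\mathbb C$, put $L_\rho(s)=\prod_{l=1}^d(1+\rho s_l)$.

\medskip\noindent
\textbf{Lemma 1 (Growth at complex correlation).} Let $F(x,u)=\sum_\omega\phi_\omega(x)\chi_\omega(u)$ be a finite sum with nonnegative factors. Suppose that $F\le1$ and $\sum_\omega\|\phi_\omega\|_2\|\chi_\omega\|_2\le e^\Gamma$, where $\Gamma\ge0$. Then the polynomial $\Phi(\rho)=E\{F(x,u)L_\rho(x\circ u)\}$ satisfies
\[
\log|\Phi(\rho)|\le2\Gamma|\rho|^2\big(3+\log|\rho|^{-2}\big),\qquad 0<|\rho|\le1 .
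\]

The factor $|\rho|^2$ is essential. The relevant correlations have size about $d^{-1/2}$, so a bound of order $\Gamma|\rho|$ would cover only about $\sqrt d$ reviews. The next lemma supplies a form of confounding whose low-degree moments imitate a treatment effect.

\medskip\noindent
\textbf{Lemma 2 (Moment-matched confounding).} Let $d$ be large and let $1\le k\le7\log d$ be an integer. Put
\[
\rho_0=\frac1{\sqrt d\,\log d},\qquad H=(\log d)^{8k},\qquad
\mathcal S=\Big\{s:\Big|\sum_ls_l\Big|\le\sqrt{12d\log d}\Big\}.
\]
There is a real function $g$ on $\{\pm1\}^d$ such that each of $q=g$ and $q=L_{\rho_0}(g-1)$ has the following properties.
\begin{itemize}
\item[(i)] $|q|\le4H$ on $\mathcal S$, and $\|q\|_2\le4H$.
\item[(ii)] If $1\le G\le d$ and $F$ is as in Lemma 1 with $\Gamma\le d/\{2G(3+\log d)\}$, then
\[
|E\{F(x,u)\,q(x\circ u)\}|\le9HG^{-k/2}.
\]
\end{itemize}

\section{Interpretation and extensions}

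\subsection{Where the difficulty lies}

The laws used for Theorem 3 look benign. Their covariates are nearly independent signs, their propensity scores are uniformly close to $1/2$, and their surrogate errs with probability at most $\kappa$. They do use covariate-dependent censoring, which (A1) permits and which keeps follow-up times from revealing $\gamma$. Because one hypothesis has $\beta=0$, the proof also limits the power of tests of no effect.

\subsection{Larger models}

Theorem 3 applies to any larger model in which reviews also check follow-up times or covariates, since those are already correct in the laws we construct. Theorem 1 balances each risk set separately. Its proof is therefore unchanged if $\gamma$ is replaced by an arbitrary measurable function $\gamma(t)$ with $|\gamma(t)^\top W|\le K$.

\section{Discussion}

Fully observed risk sets let the unreviewed cohort carry out covariate adjustment, down to a squared error of $d/n$. Going polynomially below that level costs roughly one review per covariate. Targeted and multi-wave designs can improve constants, but in all three regimes they have the same minimax exponent as random validation.

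Several questions remain. The bounds on the plateau differ by a factor $d^{o(1)}$, and the drop is located only within logarithmic factors of $m=d$. The numerical exponents are not optimized, so the results describe rates and are not sample-size formulas. Finally, evaluating \eqref{eq:imb} requires a nonconvex maximization. We do not claim that Algorithm 1 runs in polynomial time.

\appendix
\section{Mathematical proofs}

\subsection{Proof of Theorem 1}

\begin{proof}
Define
\[
S_z^F=\frac1n\sum_{i:Z_i=z}\int_0^1w_i\,dN_i,\qquad
\bar S_z=\frac1n\sum_{i:Z_i=z}\int_0^1w_i(t)Y_i(t)e^{\gamma^\top W_i}\,d\Lambda_0(t).
\]
Given the full cohort, the $D_i$ are independent with means $\Delta_i$ and variances at most $1/\pi_i$. Hence $E(S_z-S_z^F)^2\le K/m$.

The weights $w_i(t)\in[1/K,1]$ depend only on the covariates and on $Y_1(t),\dots,Y_n(t)$. They are therefore predictable for the full-data filtration generated by the covariates and the event and censoring histories. By (A1), $S_z^F-e^{\beta z}\bar S_z$ is a martingale integral, and its second moment is at most $1/n$.

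Since $(2Z_i-1)w_i(t)=Z_i-\widehat\alpha_i(t)$ and $e^{\gamma^\top W_i}=f_\gamma(W_i)$,
\[
|\bar S_1-\bar S_0|\le\int_0^1B\{t,\widehat\alpha(t)\}\,d\Lambda_0(t).
\]
Let $\alpha_i^0(t)=\Pr(Z_i=1\mid U_i\ge t,W_i)$. This vector is feasible by (A2), so $B\{t,\widehat\alpha(t)\}\le B\{t,\alpha^0(t)\}$. The variables $Y_i(t)\{Z_i-\alpha_i^0(t)\}$ are bounded by one and have mean zero given $W_i$. Thus $B\{t,\alpha^0(t)\}$ is the supremum of a centered empirical process.

The class $\{f_v\}$ is a bounded monotone transform of a $d$-dimensional linear space. It is VC-subgraph of index at most $d+2$, and its uniform $L_2$ covering numbers at radius $\epsilon$ are at most $(C/\epsilon)^{Cd}$. Multiplication by a fixed function bounded by one does not increase them. The uniform-entropy maximal inequality gives $E[B\{t,\alpha^0(t)\}^2]\le Cd/n$ for every $t$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). By Cauchy--Schwarz, $E(\bar S_1-\bar S_0)^2\le Cd/n$.

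Consequently $\mathcal E=|S_0-\bar S_0|+|S_1-e^\beta\bar S_0|$ has $E\mathcal E^2\le C(1/m+d/n)$. Also
\[
\bar S_0\ge K^{-2}e^{-K}\,\frac1n\sum_iI(Z_i=0,U_i=1),
\]
so (A2) and Chebyshev's inequality give $\bar S_0\ge c_1$ outside an event of probability $C/n$, for some $c_1>0$. Suppose that $\bar S_0\ge c_1$. If $\mathcal E\le c_1e^{-K}/2$, the mean value theorem gives $|\widehat\beta-\beta|\le C\mathcal E$. Otherwise the same bound holds because $|\widehat\beta-\beta|\le3K$. Taking expectations proves the claim.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
The preceding proof shows that $S_z^F\in[c,1]$ with probability tending to one, that $\log(S_1^F/S_0^F)=\beta+O_p(\sqrt{d/n})$, and that $S_z-S_z^F=O_p(m^{-1/2})$. Expanding the logarithms gives
\[
\widehat\beta-\beta=\frac1n\sum_i\frac{(2Z_i-1)w_i(U_i)}{S^F_{Z_i}}\Big(\frac{R_i}{\pi_i}-1\Big)(\Delta_i-\widehat p_i)+o_p(m^{-1/2}).
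\]
Given the full cohort, the terms of this sum are independent and centered. With probability tending to one, each is bounded by $C/m$ and their total conditional variance $v$ is of order $1/m$. Lindeberg's theorem applies conditionally, and hence unconditionally. With $S^F_z$ in place of $S_z$, the statistic $\widehat v$ has conditional mean $v$ and conditional variance $O(m^{-3})$. Therefore $\widehat v/v\to_p1$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
We may assume that $m$ exceeds any given constant. The estimate will be truncated to $[-K,K]$ and set to zero if a step is undefined. Events of probability $O(1/m)$ can therefore be ignored. Write $\theta_0=(\beta,\gamma)$.

\emph{Step 1: reduction to pairs.} Divide the reviewed records into pairs. For a pair with covariates $X,X'$, put $\Xi=X-X'$ if the first member fails while the second is at risk. Put $\Xi=X'-X$ in the reverse case, and $\Xi=0$ otherwise. Given $X,X'$, the first two cases have probabilities $e^{\theta_0^\top X}J$ and $e^{\theta_0^\top X'}J$, where
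\[
J=\int_0^1\Pr(U\ge t\mid X)\Pr(U'\ge t\mid X')\,d\Lambda_0(t)\ge K^{-3}.
\]
Their contributions to the gradient of $\mathcal L(\theta)=E\log(1+e^{-\theta^\top\Xi})$ cancel at $\theta_0$. Thus $\nabla\mathcal L(\theta_0)=0$.

By (A1) and (A3), $\theta_0$ lies in the ball $\Theta$ of radius $K+K^{3/2}$, and $\|v^\top\Xi\|_{L_q}\le C\sqrt q$ for unit $v$ and $q\ge1$. For $v=(v_0,v_W)$, the standard deviation of $v^\top X$ is at least $|v_0|/K$ by (A2), and at least $\|v_W\|/\sqrt K-|v_0|$ by (A3). Hence $E(v^\top\Xi)^2\ge c$ for unit $v$. By Cauchy--Schwarz, half of this expectation remains after restricting to $|\theta^\top\Xi|\le C$, uniformly over $\theta\in\Theta$. The eigenvalues of $\nabla^2\mathcal L$ therefore lie in $[c,C]$ on $\Theta$.

\emph{Step 2: pilot estimates.} Let $k=\lceil\log m\rceil$, let $M=C_1k$ for a large constant $C_1$, and let $\eta=M^{-10}$. Split the pairs into three equal parts, discarding remainders throughout.

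Cut the first part into $8k$ blocks and minimize the empirical loss over $\Theta$ in each. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected excess loss by $C\sqrt{dk/m}$. By strong convexity, each minimizer is within $r_1=C(dk/m)^{1/4}$ of $\theta_0$ with probability at least $3/4$. As in Hsu and Sabato (2016), let $\widetilde\theta$ be a minimizer lying within $2r_1$ of more than half of them. Hoeffding's inequality gives $\|\widetilde\theta-\theta_0\|\le3r_1=O(k^{-41/4})=o(\eta)$ with probability at least $1-1/m$.

Let $\widehat{\mathsf H}$ be the empirical Hessian at $\widetilde\theta$ from the second part. It is a sample second-moment matrix of sub-Gaussian vectors. With probability at least $1-1/m$, its operator-norm error is at most $C\sqrt{(d+\log m)/m}=o(\eta)$ (Vershynin, 2012, Remark 5.40). We condition on the first two parts and assume that both events hold.

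\emph{Step 3: a tree series.} The vector $h^*=\theta_0-\widetilde\theta$ is a fixed point of $h\mapsto h-\widehat{\mathsf H}^{-1}\nabla\mathcal L(\widetilde\theta+h)$. Let $\mathsf F(h)=\sum_{q=0}^k\mathsf F_q(h,\dots,h)$ be the Taylor polynomial of this map at zero, and put $\mathsf F_q=0$ for $q>k$. Regard $\mathsf F_q$ as a tensor with $q+1$ slots. It is the expectation of the corresponding tensor computed from one pair.

The function $1/(1+e^y)$ is bounded by one on $|\operatorname{Im}y|\le1$, so its $q$th derivative on the real line is at most $q!$ in absolute value. By H\"older's inequality, the one-pair Taylor tensor of degree $q\le k+1$, evaluated at unit vectors, has $L_2$ norm at most $M^{q+1}$. This holds at every expansion point. Therefore
\[
\|h^*-\mathsf F(h^*)\|\le M^{k+2}\eta^{k+1}\le1/m .
\]
Step 2 also gives $\|\mathsf F_0\|,\|\mathsf F_1\|\le\eta$. In operator norm, then, $\|\mathsf F_q\|\le B_q$, where $B_q=\eta M^{q+1}$ for $q\le1$ and $B_q=M^{q+1}$ otherwise.

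For an ordered rooted tree $\mathsf t$ whose root has subtrees $\mathsf t_1,\dots,\mathsf t_q$, define recursively $h(\mathsf t)=\mathsf F_q\{h(\mathsf t_1),\dots,h(\mathsf t_q)\}$. There are at most $4^l$ trees with $l$ nodes. In each, the child counts $q_j$ sum to $l-1$, so at least $(l+1)/2$ nodes have $q_j\le1$. Hence
\begin{equation}\label{eq:tree}
\|h(\mathsf t)\|\le\prod_jB_{q_j}\le M^{2l-1}\eta^{(l+1)/2}=M^{-3l-6}.\tag{A.1}
\end{equation}
The series $h^\circ=\sum_{\mathsf t}h(\mathsf t)$ converges absolutely, and grouping by the root shows that $h^\circ=\mathsf F(h^\circ)$. Both $h^\circ$ and $h^*$ lie in the ball of radius $M^{-5}$. On that ball $\mathsf F$ has Lipschitz constant at most $\eta+\sum_{q\ge2}qM^{6-4q}\le1/2$. Thus $\|h^*-h^\circ\|\le2/m$. By \eqref{eq:tree}, trees with more than $k$ nodes contribute at most $1/m$.

\emph{Step 4: unbiased estimation of the trees.} Estimate the one-node term $\mathsf F_0$ from the whole third part. Its first coordinate has variance at most $C/m$. For the other trees, cut that part into $k$ blocks of size $n_1\asymp m/k$. Given a tree with $2\le l\le k$ nodes, replace the tensor at its $j$th node by the empirical tensor from block $j$. Call the result $\widehat h(\mathsf t)$.

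Note that $(d+1)/n_1\le\eta^2$. If all but one slot of an empirical tensor are filled with fixed unit vectors, the remaining vector therefore has root mean square norm at most
\begin{equation}\label{eq:slot}
B_q+M^{q+1}\sqrt{(d+1)/n_1}\le2B_q .\tag{A.2}
\end{equation}
If all slots are filled, the centered empirical tensor has standard deviation at most $M^{q+1}/\sqrt{n_1}\le M^{10}B_q/\sqrt{n_1}$.

Replace the tensors one at a time. This writes the first coordinate of $\widehat h(\mathsf t)-h(\mathsf t)$ as a sum of $l$ terms, each having a centered tensor at one node $j$. In such a term, fill the output slot of the root with the first coordinate vector, and contract the tree toward $j$. Every other node is used with one free slot, and its other slots receive independent vectors because the blocks are distinct. Iterating \eqref{eq:slot} and using \eqref{eq:tree} bounds the $L_2$ norm of the term by $2^lM^{4-3l}/\sqrt{n_1}$. The total over these trees is at most
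\[
\frac1{\sqrt{n_1}}\sum_{l\ge2}l\,8^lM^{4-3l}\le\frac C{M^2\sqrt{n_1}}\le\frac C{\sqrt m}.
\]
The first coordinate of $\widetilde\theta+\sum\widehat h(\mathsf t)$, summed over trees with at most $k$ nodes, thus has mean squared error at most $C/m$.
\end{proof}

\subsection{Proof of Lemma 1}

\begin{proof}
Let $\mathcal T_\rho$ be the operator that multiplies each Fourier--Walsh coefficient of degree $l$ by $\rho^l$. Expanding $L_\rho$ gives
\[
\Phi(\rho)=\sum_\omega E(\phi_\omega\,\mathcal T_\rho\chi_\omega).
\]
We first obtain three bounds. For real $\rho\in[-1,1]$, the function $L_\rho$ is a probability density, so $|\Phi(\rho)|\le1$. For complex $|\rho|\le1$, the operator $\mathcal T_\rho$ is an $L_2$ contraction, so $|\Phi(\rho)|\le e^\Gamma$.

The third bound uses the two-point inequality of Beckner (1975) and its tensorization. They state that, for $1<p\le2$ and every $f:\{\pm1\}^d\to\mathbb C$,
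\[
\|\mathcal T_{\mathrm i\sqrt{p-1}}f\|_{p/(p-1)}\le\|f\|_p .
\]
Take $0<y\le1$, $p=1+y^2$, and $\vartheta=2(1-1/p)\le2y^2$. Then $\|f\|_p\le\|f\|_1^{1-\vartheta}\|f\|_2^\vartheta$. H\"older's inequality, first on the cube and then over $\omega$, gives
\[
|\Phi(\mathrm iy)|\le\sum_\omega\|\phi_\omega\|_p\|\chi_\omega\|_p
\le\Big(\sum_\omega\|\phi_\omega\|_1\|\chi_\omega\|_1\Big)^{1-\vartheta}e^{\Gamma\vartheta}\le e^{2\Gamma y^2},
\]
because the sum in parentheses equals $EF\le1$.

Together, the three bounds show that the subharmonic function $\log|\Phi(\sqrt w)|$ is at most $2\Gamma|w|$ on the boundary of the upper half of the unit disc. For $w=re^{\mathrm i\psi}$ in that half-disc, consider the harmonic function
\[
\mathfrak h(w)=\operatorname{Re}w+2\operatorname{Im}w-\frac2\pi\operatorname{Im}(w\log w)
=r\Big\{\Big(1-\frac{2\psi}\pi\Big)\cos\psi+2\sin\psi+\frac2\pi\sin\psi\,\log\frac1r\Big\}.
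\]
It is continuous up to the boundary and equals $|w|$ on the diameter. For $0\le\psi\le\pi/2$, both $\cos\psi$ and $1-2\psi/\pi$ are at least $1-\sin\psi$. Using the symmetry $\psi\mapsto\pi-\psi$, we get $\mathfrak h\ge1$ on the arc. The maximum principle now yields
\[
\log|\Phi(\sqrt w)|\le2\Gamma\mathfrak h(w)\le2\Gamma r\{3+\log(1/r)\}.
\]
This is the claim in the first quadrant. The other quadrants follow because $\Phi$ has real coefficients and $\Phi(-\rho)$ obeys the same three bounds.
\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
Let
\[
Q(y)=\sum_{l=k}^{2k-1}\binom{2k-1}{l}y^l(1-y)^{2k-1-l}=\sum_{l=k}^{2k-1}Q_ly^l .
\]
Then $y^k$ divides $Q$, $(1-y)^k$ divides $Q-1$, and $\sum_l|Q_l|\le3^{2k}$. Let $\sigma_l(s)$ be the elementary symmetric polynomial of degree $l$, so that $L_\rho=\sum_l\rho^l\sigma_l$ and $E(\sigma_lL_\rho)=\binom dl\rho^l$. Define
\[
g=\sum_lQ_l\,\rho_0^{-l}\binom dl^{-1}\sigma_l,\qquad\text{so that}\qquad E(gL_\rho)=Q(\rho/\rho_0).
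\]
Coordinatewise multiplication gives
\begin{equation}\label{eq:mult}
L_{\rho_0}L_\rho=(1+\rho\rho_0)^dL_{\rho'},\qquad \rho'=\frac{\rho+\rho_0}{1+\rho\rho_0}.\tag{A.3}
\end{equation}
Hence $E\{L_{\rho_0}(g-1)L_\rho\}=(1+\rho\rho_0)^d\{Q(\rho'/\rho_0)-1\}$. For both choices of $q$, the polynomial $E(qL_\rho)$ thus vanishes to order $k$ at $\rho=0$. Equivalently,
\begin{equation}\label{eq:orth}
E(q\sigma_l)=0,\qquad 0\le l<k.\tag{A.4}
\end{equation}

By Cauchy's formula, $\sigma_l$ is the average of $\rho^{-l}L_\rho$ over the circle $|\rho|=\rho_0$. So $g$ is an integral of the functions $L_\rho$ against a complex measure on that circle. Since $\binom dl\ge(d/l)^l$, its total variation is at most
\[
\sum_l|Q_l|\rho_0^{-2l}\binom dl^{-1}\le(6k\log^2d)^{2k}\le H
\]
for large $d$. Now apply \eqref{eq:mult}, noting that $(1+\rho_0^2)^d\le2$. For both choices of $q$ we obtain $q=\int L_\rho\,d\mu(\rho)$, where $\mu$ is supported on $|\rho|\le3\rho_0$ and has total variation at most $3H$.

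We have $|L_\rho(s)|\le\exp(|\rho|\,|\sum_ls_l|+d|\rho|^2/2)$ and $\|L_\rho\|_2=(1+|\rho|^2)^{d/2}$. Both bounds are $1+o(1)$, uniformly over $s\in\mathcal S$ and $|\rho|\le3\rho_0$. This proves (i).

For (ii), write $\Phi(\rho)=\sum_l\Phi_l\rho^l$. Lemma 1 gives $|\Phi|\le e$ on the circle $|\rho|^2=G/d$, so $|\Phi_l|\le e(d/G)^{l/2}$. By \eqref{eq:orth}, $\int\rho^l\,d\mu=0$ for $l<k$. Since $3\rho_0\le1/(2\sqrt d)$,
\[
|E\{F(x,u)q(x\circ u)\}|=\Big|\int\sum_{l\ge k}\Phi_l\rho^l\,d\mu\Big|
\le3eH\sum_{l\ge k}(2\sqrt G)^{-l}\le9HG^{-k/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
The class $\mathcal P_d$ grows with $\kappa$, so assume that $\kappa\le1/2$. We prove (ii) for $n\le d^2$ in Steps 1--4 and (i) in Step 5. For $n>d^2$, (ii) follows from (i), because $1/m\ge1/d\ge d/n$.

Put $k=\lceil6\log d/\log G\rceil$. Then $G^{-k/2}\le d^{-3}$ and $k\le7\log d/\log G$. Take $g,H,\rho_0,\mathcal S$ from Lemma 2, and set
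\[
\delta^2=\frac d{nG\log^3d},\qquad b=\frac\delta{4H}.
\]
Then $\delta\to0$ and $|bg|\le\delta$ on $\mathcal S$. Hoeffding's inequality gives $\Pr(s\notin\mathcal S)\le2d^{-6}$.

\emph{Step 1: two families of Cox models.} For $h\in\{0,1\}$ and $u\in\{\pm1\}^d$, define a law $\bar P_{h,u}$ as follows. Draw $W$ uniformly on $\{\pm1\}^d$. Independently, let $U$ be the minimum of $1$ and a standard exponential variable. Let $\wD$ be an independent fair coin if $U<1$, and put $\wD=\Delta=0$ if $U=1$. The variable $A$ is constant.

Write $s=W\circ u$ and $z=2Z-1$. For $s\in\mathcal S$, draw $z$ independently of $(U,\wD)$ and define $p$ by
\[
\begin{array}{lll}
h=0:&\Pr(z\mid W)=\tfrac12\{1+bzg(s)\},\qquad&p=\tfrac12L_{\rho_0}(s),\\[4pt]
h=1:&\Pr(z\mid W)=\tfrac12,&p=\tfrac12L_{\rho_0}(s)(1+bz).
\end{array}
\]
For $s\notin\mathcal S$, let $z$ be a fair sign and $p=1/2$ under both hypotheses. Finally, when $U<1$, let
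\[
\Pr(\Delta=1\mid V)=p+\zeta,\qquad \zeta=(2\wD-1)(\tfrac12-\kappa).
\]
This is a probability for large $d$, since $L_{\rho_0}\to1$ uniformly on $\mathcal S$ and hence $|p-1/2|\le\kappa$.

Let $P_{h,u}$ be $\bar P_{h,u}$ conditioned on $s\in\mathcal S$. We check that it belongs to $\mathcal P_d$. Averaging over $\wD$ gives, for $U<1$,
\[
\Pr(\Delta=1\mid U,X)=p,\qquad \Pr(\Delta\ne\wD\mid U,X)=\kappa .
\]
The second identity is (A4). The first shows that, given $X$, the pair $(U,\Delta)$ has the law generated by independent exponential event and censoring times with rates $p$ and $1-p$, followed until time $1$. Moreover,
\[
L_{\rho_0}(W\circ u)=(1-\rho_0^2)^{d/2}e^{\gamma^\top W},\qquad \gamma=u\operatorname{artanh}\rho_0 .
\]
So (A1) holds, with $\Lambda_0(1)\to1/2$ and $\sup|\gamma^\top W|\to0$. The treatment coefficient is $0$ for $h=0$, and it is $\log\{(1+b)/(1-b)\}\ge2b$ for $h=1$.

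Condition (A2) holds because $(1-\delta)/(2e)\ge1/10$ for large $d$. For (A3), $W$ has mean zero by symmetry. For unit $v$, the standard moment bounds for Rademacher sums give $E(v^\top W)^2\ge1-\sqrt6\,d^{-3}$ and
\[
E\exp\{(v^\top W)^2/K^2\}\le(1-2/K^2)^{-1/2}(1-2d^{-6})^{-1}\le2 .
\]

Give $u$ the uniform prior. The cohort laws built from $P_{h,u}$ and $\bar P_{h,u}$ differ in total variation by at most $2nd^{-6}=o(1)$. In Steps 2 and 3 we use $\bar P_{h,u}$, under which the $W_i$ are independent of $u$.

\emph{Step 2: factorization of an adaptive design.} Consider a procedure that makes exactly $10m$ reviews, and any event $\mathcal A$ determined by what it sees and by its random numbers. Let $\Pr_j$ denote the experiment in which records $1,\dots,j$ follow $h=1$ and the others follow $h=0$, all with the same $u$. We compare $\Pr_{j-1}(\mathcal A)$ with $\Pr_j(\mathcal A)$.

Condition on the procedure's random numbers, on all $(U_i,\wD_i)$, and on $W_i$ for $i\ne j$. Then $x=W_j$ and $u$ remain independent and uniform. For $z\in\{\pm1\}$ and $y\in\{0,1\}$, let $F_{z,y}(x,u)$ be the probability of $\mathcal A$ given $(x,u)$ when the treatment sign and true indicator of record $j$ are set to $(z,y)$. This function is the same in both experiments.

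A transcript $\omega$ lists the signs $\mathbf z=(z_i)_{i\ne j}$, followed by the $10m$ reviewed indices and their answers. There are at most $2^{n-1}(2n)^{10m}$ transcripts. Let $\phi_\omega(x)$ be the indicator that the procedure, given $x$, these treatments, and these successive answers, chooses these indices and ends in $\mathcal A$. Let $\chi_\omega(u)$ be the probability, given $u$, that the other treatments equal $\mathbf z$ and that the listed records have the listed indicators. If record $j$ is listed, its factor is the indicator that its answer is $y$. Thus $\chi_\omega$ does not depend on $x$, and
\[
F_{z,y}(x,u)=\sum_\omega\phi_\omega(x)\chi_\omega(u).
\]
The terms with a given $\mathbf z$ are nonnegative and sum to at most $\Pr(\mathbf z\mid u)$. The $z_i$ are conditionally independent, with means bounded by $\delta$ in absolute value. Hence
\[
\sum_\omega\phi_\omega(x)^2\chi_\omega(u)^2\le\sum_{\mathbf z}\Pr(\mathbf z\mid u)^2\le\Big(\frac{1+\delta^2}2\Big)^{n-1}.
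\]
Take expectations and apply Cauchy--Schwarz over $\omega$. The factor $2^{n-1}$ cancels, leaving
\[
\sum_\omega\|\phi_\omega\|_2\|\chi_\omega\|_2\le e^\Gamma,\qquad
\Gamma=\tfrac12\{10m\log(2n)+n\delta^2\}=O\Big(\frac d{G\log^2d}\Big).
\]
Lemma 2(ii) therefore applies to $F_{z,y}$ for large $d$. By Lemma 2(i) and Cauchy--Schwarz, restricting to $\mathcal S$ changes the expectation by at most $4\sqrt2Hd^{-3}$. For both functions $q$ of that lemma,
\begin{equation}\label{eq:blind}
\big|E\{F_{z,y}(x,u)\,(qI_{\mathcal S})(x\circ u)\}\big|\le15Hd^{-3}.\tag{A.5}
\end{equation}

\emph{Step 3: replacing one record.} Let $\ell_{z,y}(s)$ be the conditional probability of the values $(z,y)$ for record $j$ under $h=0$, minus that under $h=1$. Under our conditioning,
\[
\Pr\nolimits_{j-1}(\mathcal A)-\Pr\nolimits_j(\mathcal A)=\sum_{z,y}E\{F_{z,y}(x,u)\,\ell_{z,y}(x\circ u)\}.
\]
If $U_j<1$, Step 1 gives
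\[
\ell_{z,1}=\frac{bz}2\Big\{\zeta_jg+\frac12L_{\rho_0}(g-1)\Big\}I_{\mathcal S}.
\]
If $U_j=1$, then $\ell_{z,1}=0$. In both cases $\ell_{z,0}=\frac12bzgI_{\mathcal S}-\ell_{z,1}$. Each $\ell_{z,y}$ is thus a combination of the two functions in \eqref{eq:blind}, with absolute coefficients summing to at most $b$. It follows that
\[
|\Pr\nolimits_{j-1}(\mathcal A)-\Pr\nolimits_j(\mathcal A)|\le60\,bHd^{-3}\le15d^{-3}.
\]
Average over the conditioning and sum over $j\le n\le d^2$. This gives $|\Pr_0(\mathcal A)-\Pr_n(\mathcal A)|\le15/d$, for every such procedure and event.

\emph{Step 4: from testing to risk.} Take any procedure with budget $m$. Halt it with output zero if it requests more than $10m$ reviews, and add unused reviews if it stops earlier. This is possible because $10m\le n$ for large $d$. By Markov's inequality, the output changes with probability at most $1/10$ under each $P_{h,u}$.

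Let $\mathbb P_h$ be the mixture of the cohort laws $P_{h,u}^n$ over $u$. Apply Steps 1--3 to the modified procedure with $\mathcal A=\{\widehat\beta>b\}$. For the original procedure we obtain
\[
\mathbb P_0(\widehat\beta>b)+\mathbb P_1(\widehat\beta\le b)\ge1-\tfrac2{10}-o(1)\ge\tfrac23 .
\]
Each of these events forces $|\widehat\beta-\beta|\ge b$ under its hypothesis. Therefore
\[
\Rk(n,m,d)\ge\frac{b^2}3=\frac d{48\,nG}(\log d)^{-3-16k}.
\]
Since $3+16k\le115\log d/\log G$, this is \eqref{eq:lower}.

\emph{Step 5: the bound $c/m$.} Use the construction of $(U,\wD,\Delta)$ in Step 1, now with $W$ uniform on the cube, $z$ an independent fair sign, and $p=(1+hbz)/2$. Take $b=c_2/\sqrt m$ with $c_2\le\kappa$. Both laws lie in $\mathcal P_d$, and they have the same phase-I distribution. Given the past, each review contributes at most $b^2/\kappa$ to the Kullback--Leibler divergence of $h=1$ from $h=0$. For a procedure halted after $10m$ reviews, the chain rule bounds the total by $10c_2^2/\kappa$. For small $c_2$, Pinsker's inequality bounds the total variation by $1/10$. The argument of Step 4 then gives $\Rk\ge b^2/3$.
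\end{proof}

\subsection{Proof of Corollary 2}

\begin{proof}
Theorem 3(i) gives $m^*\ge cd^s$ in both cases. If $s<\nu-1$, then $d/n=o(d^{-s})$, and Theorem 1 gives $m^*\le Cd^s$. If $s>\nu-1$, apply \eqref{eq:polylog} with $\varepsilon<s-\nu+1$ to get $m^*>d/(\log d)^a$. Theorem 2 gives $m^*\le C\max\{d^s,d(\log d)^{43}\}$, a budget that is less than $n$ for large $d$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. Math.} 102.
\item Blais, E., Brody, J., and Matulef, K. (2012). Property testing lower bounds via communication complexity. \emph{Comput. Complexity} 21.
\item Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41.
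\item Chakrabortty, A. and Dai, G. (2022). A general framework for treatment effect estimation in semi-supervised and high dimensional settings. arXiv:2201.00468.
\item Chang, F., Li, Z., Wang, G., and Wang, M. (2026). Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms. arXiv:2611.08289.
\item Chen, T. and Lumley, T. (2020). Optimal multi-wave sampling for regression modelling in two-phase designs. arXiv:2005.13739.
\item Cook, T. D. and Kosorok, M. R. (2004). Analysis of time-to-event data with incomplete event adjudication. \emph{J. Amer. Statist. Assoc.} 99.
\item Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\item Gijbels, I., Lin, D., and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. \emph{IMS Lecture Notes Monogr. Ser.} 54.
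\item Girish, U., Sinha, M., Tal, A., and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.
\item Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.
\item Herren, A. and Hahn, P. R. (2020). Semi-supervised learning and the question of true versus estimated propensity scores. arXiv:2009.06183.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.
\item Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.
\item Kluger, D. M. and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.
\item Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.} 49.
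\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Amer. Statist. Assoc.} 113.
\item Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Liu, C. and Wang, Q. (2010). Semiparametric estimation for regression coefficients in the Cox model with failure indicators missing at random. \emph{Statist. Sinica} 20.
\item Robins, J. M., Mark, S. D., and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
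\item Tao, R., Zeng, D., and Lin, D. Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item Zhang, Y., Chakrabortty, A., and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.
\item Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. arXiv:2403.03208.
\end{list}

\end{document}
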